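# Superpolynomial Quantum Speedup for KL-Regularized Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner uses a simulator to act in an MDP whose states are too many to enumerate. Quantum algorithms that work in every environment have so far given only polynomial speedups for this task. Larger speedups are known only for environments built around a problem such as Simon's. In this work, we show that the standard KL-regularized objective admits a superpolynomial speedup, with no assumption on the dynamics.

Let $H$ be the horizon, $\beta$ the temperature, and $\lambda$ the range of the return divided by $\beta$. The quantum complexity of estimating the optimal value to within $\epsilon\beta$ is $\Theta(e^{\lambda/2}/\epsilon)$ rollouts at every horizon. An explicit circuit samples the optimal policy in time $e^{\lambda/2}\,\mathrm{poly}(H,\lambda,1/\epsilon)$. Classically, at constant accuracy and for $\lambda$ up to a power of $H$, we prove that $H^{O(\lambda)}$ rollouts suffice and $H^{\Omega(\lambda/\log\lambda)}$ are necessary. For $\lambda=\log H$, planning therefore takes polynomial time on a quantum computer and superpolynomially many classical rollouts.

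## 1 Introduction

A planner receives a simulator and a current state, and must choose an action at a cost that does not depend on the number of states (Kearns et al., 2002). We study planning for the objective of maximum-entropy reinforcement learning (RL) and of language-model fine-tuning, which charges a policy $\beta$ times its KL divergence from a reference policy. Suppose that returns lie in $[0,R]$, and put $\lambda=R/\beta$.

With deterministic transitions the problem is linear: $e^{V^*/\beta}$ is the mean of $e^{\mathrm{return}/\beta}$ under the reference policy (Todorov, 2009). The number of rollouts needed then does not depend on the horizon $H$. With random transitions, that formula would let the agent choose its own luck (Levine, 2018). The correct value alternates $H$ soft maxima with $H$ expectations.

Known planners pay exponentially for this alternation. Sparse sampling nests one simulation per step. SmoothCruiser (Grill et al., 2019) uses the regularizer to become polynomial in the accuracy, but its bound remains exponential in the horizon when $\beta\le R$.

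General quantum methods give polynomial, typically quadratic, savings in tabular MDPs (Wang et al., 2021) and in nested expectations of fixed depth (Sun et al., 2026). Superpolynomial separations in RL have come from planting Simon's problem, recursive Fourier sampling or discrete logarithms in the environment (Dunjko et al., 2017; Jerbi et al., 2021). To our knowledge, it has remained open whether such a separation holds for a standard planning problem, with one algorithm that works in every environment.

In this work, we answer this question affirmatively and nearly determine the complexity on both sides (Table 1). Classical planning is polynomial in $H$ for fixed $\lambda$ and accuracy (Theorem 1), and the degree must grow almost linearly with $\lambda$ (Theorem 2). The upper bound rests on an idea of Liu (2026), who used a martingale identity to sum the variances of a value error along trajectories without losing a factor $H$. Liu applied it to the statistical error of a tabular estimator. Here it shows that about $\lambda$ nested simulations can replace $H$ of them.

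We also find the exact quantum rate. It is the same as for a one-step problem (Theorem 3), and the exponent $\lambda/2$ is attained by an explicit circuit (Theorem 4). The starting point is the splitting behind the same identity, into action noise and transition noise. Keeping only the positive frequencies of the transition noise turns the whole soft Bellman recursion into a single least-squares problem (Proposition 1).

**Table 1.** Cost of estimating the regularized value to within $\epsilon\beta$, independently of the number of states. The rows for this paper count rollouts. Here $L=\log\log(1/\epsilon)$. †For $\lambda+\log(1/\epsilon)\le H^{1/5}$.

| Reference | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Kearns et al. (2002) | classical | exponential in $H$ | – |
| Grill et al. (2019) | classical, discounted | $\epsilon^{-4-o(1)}$, exponential in $H$ | – |
| Sun et al. (2026) | quantum, fixed nesting depth | $\widetilde O(1/\epsilon)$ | – |
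| Brassard et al. (2002); Nayak and Wu (1999) | quantum, deterministic transitions | $e^{\lambda/2}/\epsilon$ | same |
| **This paper** | classical | $(2H\lambda)^{O(\lambda+L)}\epsilon^{-O(1)}$ | $H^{\Omega(\lambda/\log(2\lambda)+L)}$ † |
| **This paper** | quantum | $e^{\lambda/2}/\epsilon$ | same |

## 2 Preliminaries

An MDP has horizon $H$, initial state $s_1$, kernels $P_h$, rewards $r_h$ and a reference policy $\pi_{\rm ref}$. The total reward of every trajectory lies in $[0,R]$. The soft-optimal value and policy are given by $V^*_{H+1}=0$ and
$$Q^*_h=r_h+P_hV^*_{h+1},\qquad V^*_h(s)=\beta\log\mathbb E_{a\sim\pi_{\rm ref}(\cdot\mid s)}e^{Q^*_h(s,a)/\beta},\qquad \pi^*_h\propto\pi_{\rm ref}\,e^{Q^*_h/\beta}.$$
Throughout, $\lambda=R/\beta\ge1$ and $0<\epsilon\le1/100$.

A *simulator* computes a draw from $\pi_{\rm ref}$ or $P_h$ as a function of a uniform seed in $[N]=\{0,\dots,N-1\}$, where $N$ is a power of two (Ng and Jordan, 2000). A sequence of $m=2H$ seeds determines a trajectory. Let $G:[N]^m\to[0,\lambda]$ be its return divided by $\beta$, written with finitely many bits.

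A *rollout* is one evaluation of $G$ at seeds of the algorithm's choice. A quantum algorithm may evaluate $G$ in superposition, which it can do whenever it has the simulator's code. Running times count a simulator step or an arithmetic operation as one unit.

We consider two tasks.

- An *$\epsilon$-evaluator* outputs $V_1^*(s_1)/\beta$ to within $\epsilon$, with probability at least $2/3$.
- An *$\epsilon$-planner* outputs a trajectory whose law is within total variation $\epsilon$ of the trajectory law of $\pi^*$. Its first action is the one to play.

It is convenient to work on the tree of seed sequences. Level $t\in\{1,\dots,m\}$ has a type $\sigma_t\in\{1,0,-1\}$, and an internal node $u$ of depth $t-1$ has type $\sigma=\sigma_t$. For a function $v$ on the nodes, with $x$ uniform in $[N]$, define
$$\mathcal Tv(u)=\begin{cases}\sigma\log\mathbb E_xe^{\sigma v(ux)},&\sigma=\pm1,\\ \mathbb E_xv(ux),&\sigma=0,\end{cases}\qquad\qquad \pi_v(x\mid u)\propto e^{\sigma v(ux)}.$$
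For a function $h$ on the leaves, $V_h$ is the function that equals $h$ on the leaves and satisfies $V_h=\mathcal TV_h$ elsewhere. Put $V=V_G$ and let $V_0$ be its value at the root.

An MDP has types $1,0,1,0,\dots$. By backward induction, $\beta V$ is the accumulated reward plus the soft-optimal value to go. Hence $V_0=V^*_1(s_1)/\beta$, and seeds drawn from $\pi_V$ generate a trajectory of $\pi^*$.

**Remark 1 (games).** Type $-1$ is a minimizing opponent who is regularized at the same temperature. We prove all upper bounds for arbitrary type sequences, so they also cover alternating-move stochastic games.

## 3 Main results

### 3.1 Classical rates

**Theorem 1 (upper bound).** *There is a classical algorithm that is both an $\epsilon$-evaluator and an $\epsilon$-planner, and that uses*
$$(2H\lambda)^{O(\lambda+\log\log(1/\epsilon))}\,\epsilon^{-O(1)}$$
*rollouts.*

**Theorem 2 (lower bounds).** *There are absolute constants $c,H_0>0$ such that the following hold whenever $H\ge H_0$ and $\lambda+\log(1/\epsilon)\le H^{1/5}$.*

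*(a) Every classical $\epsilon$-evaluator needs $H^{c(\lambda/\log(2\lambda)+\log\log(1/\epsilon))}$ rollouts.*

*(b) If $\lambda\ge5$, every classical $\epsilon$-planner needs $H^{c\lambda/\log\lambda}$ rollouts.*

*The hard MDPs have two actions, a uniform reference policy and fair-coin transitions. Only their terminal rewards are unknown.*

At constant accuracy, these theorems determine the exponent of $H$ up to a factor $\log\lambda$. At constant $\lambda$, they show that the term $\log\log(1/\epsilon)$ in the exponent cannot be removed.

### 3.2 The exact quantum rate and an efficient planner

**Theorem 3 (quantum rollouts).** *There is a quantum $\epsilon$-evaluator that uses $O(e^{\lambda/2}/\epsilon)$ rollouts, with a constant independent of $H$ and $N$. For sufficiently large $N$, every quantum $\epsilon$-evaluator needs $\Omega(e^{\lambda/2}/\epsilon)$ rollouts, even when $H=1$.*

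**Theorem 4 (quantum time).** *There is a quantum algorithm that is both an $\epsilon$-evaluator and an $\epsilon$-planner, and that runs in time $e^{\lambda/2}\,\mathrm{poly}(H,\lambda,\log N,1/\epsilon)$.*

**Corollary 1 (separation).** *For $\lambda=\log H$ and $\epsilon=1/100$, evaluation and planning take quantum polynomial time, and each needs $H^{\Omega(\log H/\log\log H)}$ classical rollouts. For $\lambda=1$ and $\epsilon=1/H$, evaluation takes quantum polynomial time, and its classical complexity is $H^{\Theta(\log\log H)}$.*

The corollary follows by substitution in Theorems 1, 2 and 4.

Both quantum algorithms come from one formula. Let a point $\omega_t$ of the circle $\mathbb T=[0,1)$ encode the seed $\lfloor N\omega_t\rfloor$, so that $G$ becomes a function on $\mathbb T^m$. For a nonzero frequency $k\in\mathbb Z^m$, let $t$ be the last index with $k_t\ne0$. Call $k$ *free* if $\sigma_t=-1$, or if $\sigma_t=0$ and $k_t>0$. Let $\mathcal H\subset L^2(\mathbb T^m)$ be the closed span of the characters with free frequencies. This space does not depend on $G$.

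**Proposition 1 (linearization).** *With $\omega$ uniform on $\mathbb T^m$,*
$$e^{V_0}=\min_{Y\in1+\mathcal H}\mathbb E\big[e^{G}|Y|^2\big].$$
*For the minimizer $Y$, the function $e^{G-V_0}|Y|^2$ is the density of the seeds under the soft-optimal policy.*

## 4 Proof ideas

The appendices contain the full proofs. This section describes what removes the horizon on each side.

**Why the naive argument needs $H$ levels.** Soft policy iteration replaces $v$ by the value of $\pi_v$. That value can be estimated at any node by simulating $\pi_v$, so each iteration adds one level of nesting and multiplies the cost by a polynomial in $H$.

If $g=v-V$, the new error is a sum along the trajectory of KL divergences, each at most $\mathrm{Var}_{\pi_v}g$. Bounding every term by $\|g\|_\infty^2$ gives a new error of $H\|g\|_\infty^2$. This guarantees progress only within distance $1/H$ of the solution. Raising the rewards from zero in such small steps takes $\lambda H$ iterations.

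**A martingale identity.** Following Liu (2026), we treat the sum of the variances as a single quantity. It is the variance of a martingale, so it is controlled by the size of $g$ and its total drift (Lemma A.2). The drift is again a sum of KL divergences, and so the inequalities close.

We measure errors in a norm that includes this sum of variances. In that norm one iteration takes an error $\delta$ to $111\delta^2$, at every horizon (Lemma B.1). We can therefore raise the rewards in $O(\lambda)$ steps and finish with $O(\log\log(1/\epsilon))$ more.

**Linearizing the expectation.** In terms of $W=e^V$, the agent's backup is an arithmetic mean and the environment's backup is a geometric mean. Both are values of $\min\mathbb E[W|Y|^2]$. The constraint $Y=1$ gives the arithmetic mean. By Szegő's theorem, allowing $Y-1$ to have positive frequencies gives the geometric mean. Increments at different times are orthogonal, so these one-step problems combine into Proposition 1.

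The resulting problem has condition number $e^\lambda$. Its constraint space is a coordinate subspace in the Fourier basis, so a quantum computer can reflect about it without any rollout.

**Lower bound.** We hide who controls a bit. The bit is decided by a long random walk with small steps, and the steps are attached either to the agent's moves or to the environment's. Telling these cases apart takes $H^{\Omega(1)}$ rollouts.

Suppose the bit equals one with probability $q$ and is worth $d$. The two cases then have values $\log(1+q(e^d-1))$ and $qd$. We use the identity of the controller as the bit of another such walk, and iterate. With $q\approx1/\lambda$ the gap loses $O(\log\lambda)$ per level, while the query complexities multiply.

## 5 Related work

**Planning with a simulator.** Kearns et al. (2002) proved that the exponential dependence on $H$ is necessary without regularization. Grill et al. (2019) first exploited smoothness of the soft backup in this model. For optimal stopping, Goldberg and Chen (2018) obtain a nesting depth that depends only on the accuracy. Theorem 1 has this feature for regularized control, where actions also move the state.

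**Regularized dynamic programming.** Policy iteration is Newton's method (Puterman and Brumelle, 1979). Cen et al. (2022) prove quadratic convergence of its soft version, with constants that depend on the horizon. Lemma A.2 and the way we close it in Lemma B.2 are adapted from Liu (2026). Our norm is a discrete BMO norm. Its stability under a change of measure goes back to Kazamaki (1994), and Tevzadze (2008) solved quadratic backward equations by raising the terminal condition in small steps.

**Quantum algorithms on trees.** Zhan et al. (2012) found a superpolynomial speedup for NAND trees under a promise on their structure. Jeffery and Kimmel (2017) explained it through the effective resistance of series-parallel networks. These are the closest earlier results: a tree with types $\pm1$ only is such a network. An MDP also has expectation nodes, and Proposition 1 is what handles them. Raat et al. (2026) give a quantum algorithm for stochastic game trees.

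**Tools.** When all types are $0$, Proposition 1 is the prediction theorem of Szegő (1920) and of Helson and Lowdenslager (1958). The minimizer is then a Hardy martingale in the sense of Garling (1988). Theorem 3 uses the adversary characterization of Lee et al. (2011), and Theorem 2 uses the composition theorem of Gavinsky et al. (2019). The circuit of Theorem 4 is a transducer (Belovs et al., 2024). Its pair of reflections resembles the scheme of Eyre and Milton (1999) for composite materials.

## 6 Discussion

Randomness in the environment has very different prices in the two models. With deterministic transitions, importance sampling needs $O(e^\lambda/\epsilon^2)$ rollouts and the quantum advantage is quadratic. Random transitions raise the classical cost to $H^{\widetilde\Theta(\lambda)}$ at constant accuracy, and they leave the quantum rollout complexity unchanged.

### 6.1 Limitations

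The separation is in the query model, and the quantum algorithms need access to the simulator's seeds. All costs are exponential in $\lambda$, which Theorem 3 shows is unavoidable. The results therefore matter when the total reward is bounded and the temperature is not much smaller than it. When the quantum planner runs in polynomial time, Theorem 1 gives a quasi-polynomial classical one, so the speedup there is not exponential. We have not closed the factor $\log\lambda$ between the classical exponents, and Theorem 4 does not attain the optimal dependence on $\epsilon$.

### 6.2 Conclusion

A quantum computer evaluates every KL-regularized MDP with $O(e^{\lambda/2}/\epsilon)$ rollouts, and this rate is optimal. Classical algorithms need a power of the horizon that grows with $\lambda$. It would be interesting to know whether other regularizers admit a linearization like Proposition 1.

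## References

- A. Belovs, S. Jeffery and D. Yolcu. Taming quantum time complexity. *Quantum*, 2024.
- G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.*, 2002.
- S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Oper. Res.*, 2022.
- V. Dunjko, Y.-K. Liu, X. Wu and J. M. Taylor. Exponential improvements for quantum-accessible reinforcement learning. arXiv:1710.11160, 2017.
- D. J. Eyre and G. W. Milton. A fast numerical scheme for computing the response of composites using grid refinement. *Eur. Phys. J. Appl. Phys.*, 1999.
- D. J. H. Garling. On martingales with values in a complex Banach space. *Math. Proc. Cambridge Philos. Soc.*, 1988.
- D. Gavinsky, T. Lee, M. Santha and S. Sanyal. A composition theorem for randomized query complexity via max conflict complexity. *ICALP*, 2019. arXiv:1811.10752.
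- D. A. Goldberg and Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
- J.-B. Grill, O. D. Domingues, P. Ménard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.
- H. Helson and D. Lowdenslager. Prediction theory and Fourier series in several variables. *Acta Math.*, 1958.
- S. Jeffery and S. Kimmel. Quantum algorithms for graph connectivity and formula evaluation. *Quantum*, 2017.
- S. Jerbi, C. Gyurik, S. Marshall, H. Briegel and V. Dunjko. Parametrized quantum policies for reinforcement learning. *NeurIPS*, 2021.
- N. Kazamaki. *Continuous Exponential Martingales and BMO*. Springer, 1994.
- M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.*, 2002.
- T. Lee, R. Mittal, B. Reichardt, R. Špalek and M. Szegedy. Quantum query complexity of state conversion. *FOCS*, 2011.
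- S. Levine. Reinforcement learning and control as probabilistic inference: tutorial and review. arXiv:1805.00909, 2018.
- A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.
- A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.
- A. Ng and M. Jordan. PEGASUS: a policy search method for large MDPs and POMDPs. *UAI*, 2000.
- M. Puterman and S. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.*, 1979.
- M. Raat, M. Incerti-Medici, J. R. Wootton, E. van Nieuwenburg and D. Bultrini. How fast can a parent estimate the value of their children? A quantum algorithm for stochastic games. arXiv:2609.35511, 2026.
- Y. Sun, G. Wang and J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. Preprint, 2026.
- G. Szegő. Beiträge zur Theorie der Toeplitzschen Formen. *Math. Z.*, 1920.
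- R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Process. Appl.*, 2008.
- E. Todorov. Efficient computation of optimal actions. *PNAS*, 2009.
- D. Wang, A. Sundaram, R. Kothari, A. Kapoor and M. Roetteler. Quantum algorithms for reinforcement learning with a generative model. *ICML*, 2021.
- B. Zhan, S. Kimmel and A. Hassidim. Super-polynomial quantum speed-ups for Boolean evaluation trees with hidden structure. *ITCS*, 2012.

## A Preliminaries

**Notation.** In Appendices A and B, $\|\cdot\|$ is the sup norm. For a kernel $\pi$ on the tree, write $\pi g(u)=\sum_x\pi(x\mid u)g(ux)$ and $\mathrm{Var}_\pi g=\pi(g^2)-(\pi g)^2$. For a function $k\ge0$ on internal nodes, let
$$\Sigma_\pi(k)=\max_u\mathbb E^\pi_u\sum_tk(u_t),$$
where the sum runs over the internal nodes of a path drawn from $\pi$ starting at $u$. For a function $w$ on the nodes, define the norm
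$$|g|_w=\max\big\{\|g\|,\ \Sigma_{\pi_w}(\mathrm{Var}_{\pi_w}g)^{1/2}\big\}.$$
Note that $|g|_w\le\sqrt m\,\|g\|$.

**Lemma A.1 (Gibbs identities).** *Let $g=v-w$. At every internal node:*

*(i) $\mathcal Tv-\mathcal Tw=\pi_wg+\sigma\,\mathrm{KL}(\pi_w\|\pi_v)=\pi_vg-\sigma\,\mathrm{KL}(\pi_v\|\pi_w)$.*

*(ii) $|\mathcal Tv-\mathcal Tw|$ is at most the largest value of $|g|$ at a child. Hence $\|V_h-V_{h'}\|\le\|h-h'\|$.*

*(iii) If $\|g\|\le1/3$, then $\pi_v\le2\pi_w$ and $\mathrm{KL}(\pi_w\|\pi_v)\le\mathrm{Var}_{\pi_w}g$.*

*Proof.* For $\sigma=0$ both kernels are uniform and the claims are immediate. Otherwise put $\Delta=\mathcal Tv-\mathcal Tw$, so that
$$\log(\pi_v/\pi_w)(x\mid u)=\sigma\big(g(ux)-\Delta(u)\big).$$
Averaging under $\pi_w$ and under $\pi_v$ gives (i). Normalization gives $\sigma\Delta=\log\pi_we^{\sigma g}$, and (ii) follows. For (iii), the ratio is at most $e^{2/3}<2$. Also $\mathrm{KL}(\pi_w\|\pi_v)=\log\pi_we^{\sigma(g-\pi_wg)}$, and $e^z\le1+z+z^2$ for $z\le1$. ∎

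**Lemma A.2 (martingale variance bound).** *If $|g-\pi g|\le k$ at every internal node, then*
$$\Sigma_\pi(\mathrm{Var}_\pi g)\le\|g\|^2+2\|g\|\,\Sigma_\pi(k).$$

*Proof.* We have
$$\mathrm{Var}_\pi g=\pi(g^2)-g^2+(g-\pi g)(g+\pi g)\le\pi(g^2)-g^2+2\|g\|k.$$
Sum along a path and take expectations. The terms $\pi(g^2)-g^2$ telescope to at most $\|g\|^2$. ∎

**Lemma A.3 (change of measure).** *Let $|v-w|_w=\delta\le1/3$. From every node, the path laws of $\pi_v$ and $\pi_w$ are within total variation $\delta/\sqrt2$. Moreover, $\frac14|f|_w\le|f|_v\le4|f|_w$ for every $f$.*

*Proof.* By the chain rule and Lemma A.1(iii), the KL divergence of the path law of $\pi_w$ from that of $\pi_v$ is at most $\delta^2$. Pinsker's inequality gives the first claim, and $\delta/\sqrt2<1/4$.

Fix $k\ge0$ and put $B=\Sigma_{\pi_w}(k)$ and $B'=\Sigma_{\pi_v}(k)$. From any starting node, stop at the first node where the running sum of $k$, including that node, exceeds $4B$. By Markov's inequality this happens with probability at most $1/4$ under $\pi_w$. It therefore has probability at most $1/2$ under $\pi_v$.

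The sum before the stopping node is at most $4B$. The sum from that node on has conditional mean at most $B'$. Hence $B'\le4B+B'/2$, that is, $B'\le8B$.

Finally, $\pi_v\le2\pi_w$ gives $\mathrm{Var}_{\pi_v}f\le2\mathrm{Var}_{\pi_w}f$, so $|f|_v\le4|f|_w$. The bounds on the total variation and on the ratio are symmetric in $v$ and $w$, which gives the other inequality. ∎

## B Proof of Theorem 1

### B.1 One iteration

Let $\mathcal N_hv$ be the function $v^+$ that equals $h$ on the leaves and satisfies $v^+=\mathcal Tv+\pi_v(v^+-v)$ elsewhere. Unrolling this equation gives
$$\mathcal N_hv(u)=\mathbb E_u^{\pi_v}\Big[h(u_m)+\sum_t\big(\mathcal Tv(u_t)-v(u_{t+1})\big)\Big].\tag{1}$$

**Lemma B.1.** *If $|v-V_h|_{V_h}=\delta\le1/3$, then $|\mathcal N_hv-V_h|_{V_h}\le111\delta^2$.*

*Proof.* Put $g=v-V_h$, $g^+=\mathcal N_hv-V_h$ and $\kappa=\mathrm{KL}(\pi_v\|\pi_{V_h})$. By Lemma A.1(i), at internal nodes
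$$g^+=(\pi_vg-\sigma\kappa)+\pi_v(g^+-g)=\pi_vg^+-\sigma\kappa.$$
Since $g^+=0$ on the leaves, $\|g^+\|\le D:=\Sigma_{\pi_v}(\kappa)$. Lemma A.2 then gives $|g^+|_v\le\sqrt3D$.

By Lemmas A.1(iii) and A.3, $D\le|g|_v^2\le16\delta^2$. Another use of Lemma A.3 gives $|g^+|_{V_h}\le64\sqrt3\,\delta^2\le111\delta^2$. ∎

**Lemma B.2.** *If $\|h-h'\|\le a\le1/4$, then $|V_{h'}-V_h|_{V_h}\le2a$.*

*Proof.* Put $g=V_{h'}-V_h$, $\pi=\pi_{V_h}$ and $B=\Sigma_\pi(\mathrm{Var}_\pi g)$. Lemma A.1 gives $\|g\|\le a$ and $|g-\pi g|\le\mathrm{Var}_\pi g$. By Lemma A.2, $B\le a^2+2aB$, so $B\le2a^2$. ∎

### B.2 Raising the rewards

Let $a=10^{-4}$, $J_0=\lceil\lambda/a\rceil$, $h_j=\min\{j/J_0,1\}G$ and $V^j=V_{h_j}$. Put $\delta_j=a$ for $j\le J_0$, and $\delta_j=222\delta_{j-1}^2$ afterwards. Let $J$ be the first index $j\ge J_0$ with $\delta_j\le\epsilon/2$. Since $222\delta_j$ is squared at each step after $J_0$,
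$$J=O(\lambda+\log\log(1/\epsilon)),\qquad\prod_{j\le J}\delta_j^{-1}\le e^{O(J)}\epsilon^{-O(1)}.\tag{2}$$

Call $v_0,\dots,v_j$ *accurate* if $v_0=0$ and, for $1\le i\le j$,
$$\|v_i-\mathcal N_{h_i}v_{i-1}\|\le\eta_i:=\delta_i/(2\sqrt m).$$

**Lemma B.3.** *An accurate sequence satisfies $|v_j-V^j|_{V^j}\le\delta_j$ and $\|v_j-v_{j-1}\|\le1$.*

*Proof.* Use induction on $j$, starting from $v_0=V^0=0$. The perturbation at step $j$ has norm at most $\sqrt m\,\eta_j=\delta_j/2$.

For $j\le J_0$, Lemmas B.2 and A.3 give $|v_{j-1}-V^j|_{V^j}\le4a+2a$. By Lemma B.1 the new error is at most $111(6a)^2+a/2\le a$. For $j>J_0$ it is at most $111\delta_{j-1}^2+\delta_j/2=\delta_j$. Finally, $\|v_j-v_{j-1}\|\le3a$. ∎

### B.3 Simulation

Let $\iota=C(J+\log(m/\epsilon))^2$ for a large constant $C$. Write $\pi_i=\pi_{v_i}$.

We define samplers recursively. The sampler $\mathsf S_0(u)$ returns a uniform child of $u$. The sampler $\mathsf S_i(u)$ draws a proposal $x$ from $\mathsf S_{i-1}(u)$ and accepts it with probability
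$$\min\{1,\ e^{\sigma(v_i-v_{i-1})(ux)-1}\}.$$
It makes at most $\lceil32\iota\rceil$ trials, and returns the last proposal if none is accepted.

Suppose the sequence is accurate. With exact proposals and no limit on the trials, the output would have law $\pi_i$, and each trial would succeed with probability at least $e^{-2}>1/8$. Couple the sampler with that procedure. Its total variation error $e_i$ satisfies $e_i\le8e_{i-1}+e^{-4\iota}$, so
$$e_i\le9^Je^{-4\iota}\le e^{-3\iota}.\tag{3}$$

**Lemma B.4.** *There is a procedure $\mathsf E_j(u)$ that makes $\mathrm{poly}(m\iota/\delta_j)$ calls to $G$ and to $v_i$ and $\mathsf S_i$ for $i<j$, with the following property. If $v_0,\dots,v_{j-1}$ are accurate, it returns $\mathcal N_{h_j}v_{j-1}(u)$ to within $\eta_j$ with probability at least $1-e^{-\iota}$.*

*Proof.* Draw $n$ paths from $u$ with $\mathsf S_{j-1}$ and average the bracket in (1), which is $O(m\lambda)$ in absolute value. It remains to estimate $\mathcal Tv_{j-1}$ at the nodes visited. At type $0$ this is a plain average of $v_{j-1}$. At types $\pm1$, the proof of Lemma A.1 gives
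$$\mathcal Tv_{j-1}=\sum_{i=1}^{j-1}\sigma\log\pi_{i-1}e^{\sigma(v_i-v_{i-1})},$$
where each integrand lies in $[1/e,e]$. Estimate each of these averages from $n$ samples.

First suppose the samplers are exact. Since $\lambda\le J\le\iota$, Hoeffding's inequality and a union bound give some $n=\mathrm{poly}(m\iota/\delta_j)$ for which the following hold except with probability $e^{-\iota}/2$:

- every estimate of $\mathcal Tv_{j-1}$ has error at most $\eta_j/(2m)$;
- the average of the exact brackets has error at most $\eta_j/2$.

There are at most $e^{\iota}$ sampler calls. By (3), using the actual samplers adds at most $e^{-2\iota}$ to the failure probability. ∎

*Proof of Theorem 1.* Give each pair $(j,u)$ an independent random tape. When $v_j(u)$ is first needed, compute it by running $\mathsf E_j(u)$ on that tape, and store the result. Values of lower index are obtained recursively in the same way. Output $v_J$ at the root and a path drawn with $\mathsf S_J$.

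Each level multiplies the number of calls by $\mathrm{poly}(m\iota/\delta_j)$. By (2), the total is at most $n_*=(m\iota)^{O(J)}\epsilon^{-O(1)}$. This is within the stated bound, because $z^\lambda\le\lambda^\lambda e^z$ and $z^{\log z}\le e^{O(z)}$ for $z=\log(1/\epsilon)$.

For correctness, define ideal functions on the whole tree by induction on $j$. Run $\mathsf E_j(u)$ on its tape, using the ideal functions of lower index. If its error exceeds $\eta_j$, call $(j,u)$ *bad* and replace the result by its exact target. The ideal sequence is always accurate.

Condition on all randomness except the tape of $(j,u)$. This determines whether the algorithm ever requests $(j,u)$, and it determines the ideal functions of lower index. By Lemma B.4, the pair is bad with conditional probability at most $e^{-\iota}$. Hence the algorithm requests a bad pair with probability at most $n_*e^{-\iota}\le\epsilon/4$.

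If it requests none, then by induction on $j$ all its values are the ideal ones. Lemma B.3 then gives the value to within $\epsilon/2$. By Lemma A.3 and (3), the path law has total variation error at most $\epsilon/4+\epsilon/2+me^{-3\iota}\le\epsilon$. ∎

## C Proof of Theorem 2

**The hidden-control gadget.** Fix an integer $T$. Put $\delta=1/(200T^2)$, and let $\ell$ be the least odd integer that is at least $3(T+5)/\delta^2$. Then $\ell=O(T^5)$ and $(\cosh\delta)^{-\ell}\le e^{-T-5}$.

Let $\mathcal K$ be the Markov kernel on $\mathbb R$ that moves $z$ to $z\pm\delta$ with probability $\cosh(z\pm\delta)/(2\cosh z\cosh\delta)$. Writing $\mathcal Sf(z)=\frac12(f(z+\delta)+f(z-\delta))$, we have
$$\mathcal K^if=\frac{\mathcal S^i(f\cosh)}{(\cosh\delta)^i\cosh}.\tag{4}$$

A *block* is a tree of depth $2\ell$ and branching $A$, with types $1,0,1,0,\dots$. Assign a position to each node, starting from $z_0$ at the root.

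- Under $\mathcal D_1$, the children of a type-$1$ node take independent $\mathcal K$-steps from their parent. The children of a type-$0$ node copy their parent.
- Under $\mathcal D_0$, the two types exchange roles.

A leaf at position $z$ gets the label $\mathbb 1\{z>0\}$. Let $y$ be the vector of labels. Let $q$ be the probability that a given label is $1$, which is the same under both distributions.

We also use *smoothed* labels, which are independent given the positions and equal $1$ with probability $p(z)=e^z/(2\cosh z)$. By (4), $\mathcal Kp=p$, and a given smoothed label differs from the true one with probability
$$\mathcal K^\ell\Big(\frac{e^{-|z|}}{2\cosh z}\Big)(z_0)\le e^{-T-5}.\tag{5}$$
In particular, $|q-p(z_0)|\le e^{-T}$.

**Lemma C.1 (information).** *For an algorithm that reads at most $T$ labels, the acceptance probabilities under $\mathcal D_0$ and $\mathcal D_1$ differ by at most $0.08$.*

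*Proof.* We may assume that the algorithm is deterministic. Its decision tree mentions fewer than $2^T$ leaves. By (5), smoothing changes each acceptance probability by at most $0.01$. It now suffices to show that any prescribed smoothed labels at up to $T$ leaves have probabilities within a factor $e^{0.06}$ under the two distributions.

Restrict to the subtree spanned by these leaves. Let $L_u^i(z)$ be the probability under $\mathcal D_i$ of the prescribed labels below $u$, given that $u$ has position $z$.

The logarithms of $p$ and $1-p$ are $2$-Lipschitz. By (4), any power of $\mathcal K$ increases the Lipschitz constant of a logarithm by at most $2$. A subtree with $j$ leaves consists of at most $2j-1$ unbranched paths. Hence $\log L_u^i$ is $6j$-Lipschitz when $u$ has $j$ prescribed leaves below it.

For a node $u$ of even depth, with children $v$ and grandchildren $w$,
$$L^1_u=\prod_v\mathcal K\Big(\prod_{w\text{ child of }v}L^1_w\Big),\qquad L^0_u=\prod_v\ \prod_{w\text{ child of }v}\mathcal KL^0_w.$$
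Compare $\mathcal K(\prod_wL^1_w)$ with $\prod_w\mathcal KL_w^1$. They are equal if $v$ has one child. Otherwise each is within a factor $e^{6T\delta}$ of $\prod_wL_w^1$.

By induction, $|\log(L_u^1/L_u^0)|$ is at most $12T\delta$ times the number of branching nodes below $u$. At the root this is at most $12T^2\delta=0.06$. ∎

**Lemma C.2 (values).** *Put $F_1(d)=\log(1+q(e^d-1))$ and $F_0(d)=qd$. For $\eta\in(0,1)$ there is $A=2^b$, with $b=O(\lambda+\log(\ell/\eta))$, such that $y\sim\mathcal D_i$ has the following property with probability at least $0.99$:*

*$(P_i)$ For all $d\in[0,\lambda]$, the block with leaf values $dy$ has value within $\eta$ of $F_i(d)$.*

*Proof.* Let $\nu=\eta e^{-\lambda}/\ell$. By Hoeffding's inequality, except with probability $2A^{2\ell}e^{-2A\nu^2}$, the fraction of upward steps at every stepping node is within $\nu$ of its mean. A choice of $b$ as stated makes this probability at most $0.01$.

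If all fractions equalled their means, the value would be exactly $F_i(d)$. A backup of two values in $[0,\lambda]$ is $e^\lambda$-Lipschitz in the fraction. By Lemma A.1(ii), the errors of the $\ell$ stepping levels add up to at most $\ell\nu e^\lambda=\eta$. ∎

*Proof of Theorem 2(a).* Take $T=\lfloor H^{1/10}\rfloor$. Given $d_0\le\lambda$, define $a_0=0$ and
$$a_{j+1}=a_j+F_0(d_j),\qquad d_{j+1}=F_1(d_j)-F_0(d_j)\in[0,d_j].$$
There are two choices of parameters.

1. Take $d_0=\lambda$ and $p(z_0)=3/(4\lambda)$. For large $H$ we have $q\in[1/(2\lambda),1/\lambda]$, so $d_{j+1}\ge d_j-\log(2\lambda)-1$. Hence $d_k\ge1$ for $k=\lfloor(\lambda-1)/(1+\log(2\lambda))\rfloor$.
2. Take $d_0=1$ and $z_0=0$. Then $q=1/2$ and $d_{j+1}=\log\cosh(d_j/2)\ge d_j^2/10$. Hence $d_k\ge10\epsilon$ for $k=\lfloor\log_2\log_{10}(1/\epsilon)\rfloor\ge1$.

Use the choice with the larger $k$. Then $k=\Omega(\lambda/\log(2\lambda)+\log\log(1/\epsilon))$ and $d_k\ge10\epsilon$.

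Apply Lemma C.2 with $\eta=\epsilon/k$, and define a partial Boolean function by $f(y)=i$ if $(P_i)$ holds. The two cases are disjoint because $d_1>2\eta$. Let $\mathsf R$ denote randomized query complexity with error $1/3$. An algorithm for $f$ accepts with probability at least $0.66$ under $\mathcal D_1$ and at most $0.34$ under $\mathcal D_0$. By Lemma C.1, $\mathsf R(f)>T$.

Gavinsky et al. (2019, Corollary 1) prove that
$$\mathsf R(f'\circ f)=\Omega\big(\mathsf R_{4/9}(f')\sqrt{\mathsf R(f)}\big)$$
for every relation $f'$ and partial Boolean function $f$. When $f'$ is a partial Boolean function, majority voting gives $\mathsf R_{4/9}(f')=\Omega(\mathsf R(f'))$. For large $H$, the $k$-fold composition $f^{(k)}$ therefore satisfies
$$\mathsf R(f^{(k)})\ge(c'\sqrt T)^k\ge H^{k/21}.$$

Stack $k$ layers of blocks and give the bottom leaves the values $d_0y$, where $y$ is a valid input of $f^{(k)}$. Backups commute with adding constants. By Lemma A.1(ii) and induction on the layers, the root value is within $k\eta=\epsilon$ of $a_k+d_kf^{(k)}(y)$. So an $\epsilon$-evaluator computes $f^{(k)}$.

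To obtain an MDP, let the state be the history. At each step the agent chooses a bit and the environment appends a fair bit. Spell each letter of $[A]$ over $b$ steps, and let the reward ignore the other side's bits during those steps. This preserves the value.

The construction uses $2k\ell b=O(H^{1/5}H^{1/2}H^{1/5})$ steps, which is less than $H$ for large $H$. Pad it with ignored steps. Each rollout reveals one label, which proves (a). ∎

*Proof of Theorem 2(b).* Use the first choice of parameters, for which $k\ge1$ when $\lambda\ge5$. Add an initial step in which one action enters the MDP above and the other gives the sure return $\beta(a_k+d_k/2)\in[0,R]$.

The scaled values of the two actions differ by at least $0.49$, with a sign determined by $f^{(k)}(y)$. So $\pi^*$ enters with probability at least $0.6$ or at most $0.4$. A constant number of runs of an $\epsilon$-planner therefore computes $f^{(k)}(y)$. ∎

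## D Proofs of Proposition 1 and Theorem 3

From here on, $\|\cdot\|$ is the Hilbert space norm.

Let $\Gamma$ be either $\mathbb T$ or its subgroup of order $M$, where $M\ge2N$ is a power of two. The finite case is needed only for Theorem 4, and there we take frequencies in $(-M/2,M/2]$. Define $\mathcal H\subset L^2(\Gamma^m)$ as in Section 3.2, and let $\mathcal H'$ be spanned by the remaining nonconstant characters. Thus $L^2=\mathbb C\oplus\mathcal H\oplus\mathcal H'$.

Let $V_t(\omega)$ be the value of $V$ at the node given by the first $t$ seeds, and put $\phi_t=V_t-V_{t-1}$. Write $\mathbb E_t$ for the mean over $\omega_t$. The equation $V=\mathcal TV$ says that $\mathbb E_te^{\sigma_t\phi_t}=1$ if $\sigma_t=\pm1$, and that $\mathbb E_t\phi_t=0$ if $\sigma_t=0$.

Let $P_+$ project onto positive frequencies in $\omega_t$, and define
$$\Phi_t=\begin{cases}0,&\sigma_t=1,\\P_+\phi_t,&\sigma_t=0,\\\phi_t,&\sigma_t=-1,\end{cases}\qquad Y=e^{-\sum_t\Phi_t},\qquad X=e^{G-V_0}Y,\qquad\psi=e^{(G-V_0)/2}Y.$$

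**Lemma D.1.** *(i) $|\psi|^2$ is the density of the seeds under $\pi_V$. In particular, $\|\psi\|=1$.*

*(ii) If $\Gamma=\mathbb T$, then $Y\in1+\mathcal H$ and $X\in1+\mathcal H'$.*

*(iii) For every $\eta\in(0,1)$ there is an $M$, independent of $G$ and with $\log M=O(\lambda+\log(Nm/\eta))$, for which both inclusions hold up to distance $\eta$.*

*Proof.* (i) Let $\sigma_t=0$. As a function of $\omega_t$, the increment $\phi_t$ is real and has mean zero. In the finite case it has no component at frequency $M/2$, because it is constant on blocks of even length. Hence $\phi_t=\Phi_t+\overline{\Phi_t}$.

For all three types we therefore have $\phi_t-2\,\mathrm{Re}\,\Phi_t=\sigma_t\phi_t$. So $|\psi|^2=\prod_te^{\sigma_t\phi_t}$, which is the claimed density.

(ii) Let $Y_t=\prod_{i\le t}e^{-\Phi_i}$ and $X_t=\prod_{i\le t}e^{\phi_i-\Phi_i}$. Then
$$Y-1=\sum_tY_{t-1}(e^{-\Phi_t}-1),\qquad X-1=\sum_tX_{t-1}(e^{\phi_t-\Phi_t}-1).\tag{6}$$
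The $t$-th terms depend only on $\omega_1,\dots,\omega_t$, so it suffices to check their frequencies in $\omega_t$.

- If $\sigma_t=1$, the first bracket vanishes and the second has mean zero.
- If $\sigma_t=-1$, the first bracket has mean zero and the second vanishes.
- If $\sigma_t=0$, then $\Phi_t$ extends analytically to the unit disc, vanishes at the origin and has bounded real part. So $e^{\pm\Phi_t}$ are bounded analytic functions equal to $1$ at the origin. Thus $e^{-\Phi_t}-1$ has only positive frequencies, and $e^{\phi_t-\Phi_t}-1=\overline{e^{\Phi_t}-1}$ has only negative ones.

(iii) Only type $0$ needs a new argument. Fix such a node and drop the index $t$. Take an integer $n\ge100\lambda^2$ and $M>2n^2$.

Let $s\in\Gamma$ have the Fejér distribution, whose Fourier coefficients are $(1-|k|/n)_+$. Then $\mathbb E\sin^2(\pi s)=1/(2n)$, so the distance $|s|$ from $0$ has mean at most $n^{-1/2}$. Put $\tilde\phi=\mathbb E_s\phi(\cdot+s)$ and $\tilde\Phi=P_+\tilde\phi$. A shift by $s$ changes the seed of at most a fraction $N|s|$ of the points. Therefore
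$$\|\Phi-\tilde\Phi\|\le\|\phi-\tilde\phi\|\le\lambda N^{1/2}n^{-1/4}.$$

The real parts of $\Phi$ and $\tilde\Phi$ lie in $[-\lambda/2,\lambda/2]$, a strip on which the exponential is $e^{\lambda/2}$-Lipschitz. By Cauchy–Schwarz, $|\tilde\Phi|\le\lambda\sqrt n\le n/10$ pointwise. So $e^{\pm\tilde\Phi}$ is within $2^{-n}$ of its Taylor polynomial of degree $n$. That polynomial has mean $1$ and frequencies in $[0,n^2]$.

Each bracket in (6) is thus within $e^{\lambda/2}\lambda N^{1/2}n^{-1/4}+2^{-n}$ of a function with the required frequencies. As in (i), $e^{V_t-V_0}|Y_t|^2=e^{V_0-V_t}|X_t|^2$ is a probability density, so $\|X_t\|,\|Y_t\|\le e^{\lambda/2}$. Summing over $t$, some $n=\mathrm{poly}(e^\lambda Nm/\eta)$ suffices. ∎

*Proof of Proposition 1.* The function $e^GY=e^{V_0}X$ is orthogonal to $\mathcal H$, so $Y$ is the minimizer. The minimum is $e^{V_0}\|\psi\|^2=e^{V_0}$. The claim about the density is Lemma D.1(i). ∎

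**Lemma D.2 (two instances).** *Let $\Gamma=\mathbb T$, and let primes denote the objects built from a second return function $G'$. Then*
$$\mathbb E\Big[\sinh\Big(\frac{G-G'}2\Big)\,\psi\,\overline{\psi'}\Big]=\sinh\Big(\frac{V_0-V_0'}2\Big).$$

*Proof.* By Lemma D.1(ii) and orthogonality, $\mathbb E[X\overline{Y'}]=\mathbb E[Y\overline{X'}]=1$. In terms of $\psi$ and $\psi'$, these equations read
$$\mathbb E[e^{\pm(G-G')/2}\psi\overline{\psi'}]=e^{\pm(V_0-V_0')/2}.$$
Subtract one from the other. ∎

We use the following form of the adversary theorem (Lee et al., 2011). Let $f$ be a partial Boolean function on strings over a finite alphabet. Suppose there are vectors $u_{G,i}$ and $v_{G',i}$ such that, whenever $f(G)=1$ and $f(G')=0$,
$$\sum_{i:\,G_i\ne G_i'}\langle v_{G',i},u_{G,i}\rangle=1,\qquad\sum_i\|u_{G,i}\|^2\le B,\qquad\sum_i\|v_{G',i}\|^2\le B.$$
Then $f$ can be computed with bounded error using $O(B)$ quantum queries.

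*Proof of Theorem 3.* Fix $\zeta$ and $d>0$. We first distinguish inputs $G$ with $V_0\ge\zeta+d/2$ from inputs $G'$ with $V_0'\le\zeta-d/2$. For a leaf $i$, let $\psi_i$ be the restriction of $\psi$ to the corresponding cell of $\mathbb T^m$. With $s=\pm1$ and $k$ ranging over the positive odd integers, put
$$u_{G,i}=\Big(s\,e^{s(G_i-\lambda/2)/2}\,e^{-k(V_0-\zeta)/2}\,\psi_i\Big)_{s,k},\qquad v_{G',i}=\Big(e^{-s(G_i'-\lambda/2)/2}\,e^{-k(\zeta-V_0')/2}\,\psi_i'\Big)_{s,k}.$$
Since $\sum_ke^{-kz}=1/(2\sinh z)$ for $z>0$,
$$\langle v_{G',i},u_{G,i}\rangle=\frac{\sinh((G_i-G_i')/2)}{\sinh((V_0-V_0')/2)}\,\langle\psi_i',\psi_i\rangle.$$
This vanishes when $G_i=G_i'$, and by Lemma D.2 it sums to $1$ over $i$. Both sums of squared norms are at most $2e^{\lambda/2}/(2\sinh(d/2))\le2e^{\lambda/2}/d$. So the test costs $O(e^{\lambda/2}/d)$ rollouts.

Start from the interval $[0,\lambda]$. Apply the test at its midpoint, with $d$ equal to a third of its length, and discard the outer third that the answer excludes. Stop when the length is at most $\epsilon$. The $j$-th test from the end has $d=\Omega((3/2)^j\epsilon)$. Repeat it $O(j)$ times, so that it errs with probability at most $2^{-j}/3$. The total cost is $O(e^{\lambda/2}/\epsilon)$.

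For the lower bound take $H=1$, with return $R$ on a fraction $q$ of the $N$ actions and return $0$ on the others. Then $V_0=\log(1+q(e^\lambda-1))$. The choices $q=e^{-\lambda}/2$ and $q=(1+20\epsilon)e^{-\lambda}/2$ give values more than $4\epsilon$ apart. For large $N$, rounding $qN$ keeps them more than $2\epsilon$ apart.

Nayak and Wu (1999) show that distinguishing Hamming weights $n_0<n_1\le N/2$ takes $\Omega(\sqrt{Nn_0}/(n_1-n_0))$ quantum queries. Here this is $\Omega(e^{\lambda/2}/\epsilon)$. ∎

## E Proof of Theorem 4

Use the finite group of Lemma D.1(iii). For a guess $\zeta\in[0,\lambda]$, put $\Delta=(V_0-\zeta)/2$.

**Lemma E.1 (state preparation).** *Given $\zeta$ and $\epsilon'\in(0,1)$, one can prepare the unit vector*
$$(\tanh\Delta,\ \psi/\cosh\Delta)\in\mathbb C\oplus L^2$$
*to within $\epsilon'$ by a unitary circuit. The circuit uses $O(e^{\lambda/2}/\epsilon'^2)$ rollouts, and $\mathrm{poly}(m,\lambda,\log(N/\epsilon'))$ other gates per rollout.*

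*Proof.* Put $D=(G-\lambda/2)/2$, $\rho=(V_0-\lambda/2)/2$ and $\tau=(\zeta-\lambda/2)/2$. Then
$$\Delta=\rho-\tau,\qquad e^D\psi=e^\rho X,\qquad e^{-D}\psi=e^{-\rho}Y.$$
We define two reflections on $\mathbb C\oplus L^2\oplus L^2$.

*Step 1: the reward reflection.* Let $O$ act pointwise on the last two summands by
$$\begin{pmatrix}\tanh D&1/\cosh D\\1/\cosh D&-\tanh D\end{pmatrix}.$$
It costs two rollouts, one to compute $G$ and one to erase it. It maps $(\psi\cosh D,\,0)$ to $(\psi\sinh D,\,\psi)$.

*Step 2: the Fourier reflection.* Let $S$ act on the first two summands. It negates $\mathcal H$ and the vector $(e^\tau,-1)$, where $1$ is the constant function, and it fixes their orthogonal complement.

To implement $S$, apply the Fourier transform to each of the $m$ registers and flip the sign of the free frequencies. Then apply a known $2\times2$ reflection to the first summand and the zero frequency, and transform back. No rollout is needed.

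Now write
$$(\cosh\Delta,\ \psi\sinh D)=\tfrac12e^{\rho}(e^{-\tau},X)+\tfrac12e^{-\rho}(e^\tau,-Y).$$
By Lemma D.1(iii), $(e^{-\tau},X)$ is within $\eta$ of the fixed space, and $(e^\tau,-Y)$ is within $\eta$ of the negated space. So $S$ maps this vector to $(\sinh\Delta,\ \psi\cosh D)$, up to an error $2e^{\lambda/4}\eta$.

Put $w=\psi\cosh D/\cosh\Delta$, which has norm at most $e^{\lambda/4}$. Combining the two steps gives
$$\big\|SO(1,w,0)-(\tanh\Delta,\ w,\ \psi/\cosh\Delta)\big\|\le2e^{\lambda/4}\eta.\tag{7}$$

*Step 3: removing $w$.* We follow Belovs et al. (2024). Take $K$ copies of the first and third summands and one shared copy of the second. Start with amplitude $K^{-1/2}$ on the first summand of each copy. Apply $SO$ to each copy in turn, together with the shared summand.

Suppose the shared summand initially held $K^{-1/2}w$. By (7), each application would convert one copy to the target and restore the shared summand, up to an error $2e^{\lambda/4}\eta K^{-1/2}$. Omitting $K^{-1/2}w$ at the start and at the end costs $2\|w\|K^{-1/2}$.

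The final state is therefore within
$$2e^{\lambda/4}(K^{-1/2}+\eta K^{1/2})$$
of the uniform superposition over the copies, tensored with the target. Take $\eta=1/K$, and let $K$ be the least power of two above $64e^{\lambda/2}/\epsilon'^2$. The error is then at most $\epsilon'/2$. The remaining $\epsilon'/2$ covers the finite precision of the gates. ∎

*Proof of Theorem 4.* A Hadamard test on the circuit of Lemma E.1 gives a $\pm1$ variable whose mean is within $\epsilon'$ of $\tanh\Delta$. Use it with a small constant $\epsilon'$ to shrink $[0,\lambda]$ by thirds, as in the proof of Theorem 3, until the length is at most $2$. This takes $O(\log(2\lambda))$ tests. Repeating each of them $O(\log(2\lambda/\epsilon))$ times gives a guess $\zeta$ with $|\Delta|\le1/2$, except with probability $\epsilon/4$.

Now take $\epsilon'$ to be a small constant multiple of $\epsilon$. On $[-1/2,1/2]$ the derivative of $\tanh$ exceeds $3/4$. So $O(\epsilon^{-2})$ Hadamard tests determine $V_0$ to within $\epsilon$ with probability at least $9/10$.

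To plan, measure the state. The target lands in the $L^2$ summand with probability $\cosh^{-2}\Delta>3/4$, and the outcome then has density $|\psi|^2$. Conditioned on this event, the actual outcome is within total variation $O(\epsilon')$ of that law. Repeat up to $O(\log(1/\epsilon))$ times until the event occurs, and run the simulator on the measured seeds. By Lemma D.1(i), the resulting trajectory is within total variation $\epsilon$ of the trajectory law of $\pi^*$.

The total time is $e^{\lambda/2}\,\mathrm{poly}(H,\lambda,\log N,1/\epsilon)$. ∎
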